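# Feedback Capacity over Networks with Anchors and Monitors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Shi proved that a network of identical nodes, with weight matrix $A$ and an unknown nonlinearity of generalized Lipschitz constant $L$, can be stabilized if $L\|A\|_\infty<3/2+\sqrt2$ and every node is measured and controlled. They asked what happens when only some nodes (anchors) are controlled and only some (monitors) are measured. We establish three sharp limits for the case where the monitors include all in-neighbors of the anchors.

First, for identical nodes and nonnegative weights satisfying a balance condition, the feedback capacity is exactly the reciprocal of the spectral radius of the uncontrolled subgraph. The condition holds with high probability for dense random graphs in which a prescribed fraction of the nodes, less than one half, are anchors.

Second, suppose the in-neighbors of the anchors share one unknown function and the other nodes obey only a gain bound. Then the largest loop gain that can be handled on every graph has critical value $3\sqrt3/2$. With $q$ unknown functions the value is $(1+\frac1{2q})(2q+1)^{1/(2q)}$.

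Third, if every node has its own unknown Lipschitz function and some node outputs are unmeasured, the critical value is $1$, which zero input already achieves.

## 1 Introduction

### 1.1 Background

Xie and Guo [1] determined how much uncertainty an unrestricted feedback law can overcome in the scalar system
$$x(t+1)=f(x(t))+u(t)+w(t).$$
Here $w$ is bounded and $f$ is an unknown function of generalized Lipschitz constant at most $L$. A single law stabilizes all such plants exactly when $L<3/2+\sqrt2$. Later work has treated higher-order systems [2], partly parametric systems [3, 4], and controllers that store few observations [5].

Li and Shi [6] carried this question to networks of identical nodes coupled by a matrix $A$. They proved that $L\|A\|_\infty<3/2+\sqrt2$ suffices on every graph. They also proved that a strongly connected network with weights of one sign cannot be stabilized once $L\min_{a_{ij}\ne0}|a_{ij}|\ge4$. Their general controllers act at every node. Their one example with partial actuation is a directed path, in which nothing flows back to the controlled root.

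Control through a few nodes is the subject of pinning control [7] and network controllability [8], which mostly concern known dynamics or a fixed controller structure. Small-gain theorems [9] allow unknown dynamics but involve no learning.

### 1.2 Motivation

The conclusion of [6] asks for the capacity of a given graph, and for the capacity when only some nodes are anchors and only some are monitors.

The controllers of [1, 6] steer every state toward the midpoint of the interval explored so far. An uncontrolled node cannot be steered in this way. It may store an error for a long time and return it to an anchor on a very different scale. It is therefore unclear whether learning retains any advantage over the small-gain bound that is uniform in the size of the network.

### 1.3 Main Results

We assume that every in-neighbor of an anchor is monitored and that the anchors pool the measurements. Let $\rho_U$ be the spectral radius of the uncontrolled subgraph. Let $\Gamma$ be the gain of the loop that leaves the anchors and returns to them, defined in Section 3.2.

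(i) For identical nodes and nonnegative weights satisfying a balance condition, the capacity equals $1/\rho_U$. Knowing the nonlinearity would not increase it. This gives exact capacities for complete and dense random graphs with somewhat fewer than half of the nodes as anchors, and for connected arc-transitive graphs on at least four nodes with one anchor.

(ii) Suppose the in-neighbors of the anchors fall into $q$ known classes, each with one unknown function, and the other nodes obey only a gain bound. Every such network can be stabilized if $\Gamma<\gamma_q:=(1+\frac1{2q})(2q+1)^{1/(2q)}$, and this fails at $\Gamma=\gamma_q$. In particular, $\Gamma<3\sqrt3/2$ suffices for identical nodes.

(iii) For unrelated Lipschitz node functions, no constant larger than $1$ works on all graphs. The examples monitor all anchors and all their in-neighbors, but not all nodes.

To our knowledge these are the first exact results on the anchor and monitor question of [6]. The sharpness in (ii) uses nodes that are not Lipschitz. For identical nodes we show only that the best constant valid on all graphs lies in $[3\sqrt3/2,\ 3/2+\sqrt2]$.

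The main new tool is a multiplicative potential that pays for prediction errors, whatever the order in which the states arrive. Charging errors to a potential is a familiar idea in online learning [10, 11]. The counterexample in (ii) adapts the piecewise linear functions of [1]. The construction in (iii) uses the standard extreme-point rounding idea from discrepancy theory [12].

### 1.4 Paper Organization

Section 2 sets up the model and Section 3 states the theorems. Section 4 describes the controller. The proofs are in Section 5, and Section 6 lists open questions. The Appendix checks the balance condition for specific graphs.

*Notation.* We write $\rho(\cdot)$ for the spectral radius, $|A|$ for the entrywise absolute value, and $A_{XY}$ for the submatrix with rows in $X$ and columns in $Y$. Vector inequalities are entrywise, and $\mathbf 1$ is the all-ones vector.

## 2 The Model

### 2.1 Network Dynamics with Uncertainty

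Let $V=\{1,\dots,n\}$ and $A=[a_{ij}]\in\mathbb R^{n\times n}$. Node $j$ is an in-neighbor of node $i$ if $a_{ij}\neq0$. As in [6], each node has an internal state $x_i$ and an external state $z_i$, with $z_i(0)=0$ and
$$
\begin{aligned}
z_i(t+1)&=f_i(x_i(t))+e_i(t),\\
x_i(t+1)&=\sum_{j}a_{ij}z_j(t+1)+u_i(t)+w_i(t).
\end{aligned}\tag{1}
$$
The disturbances $e_i,w_i$ are bounded, and their bounds are unknown.

### 2.2 Feedback Laws with Anchors and Monitors

Fix a nonempty set $S\subseteq V$ of *anchors* and a set $M\subseteq V$ of *monitors*. The nodes of $U=V\setminus S$ are *followers* and have $u_i\equiv0$. Let $N_S$ be the set of all in-neighbors of anchors.

**Assumption 1.** $N_S\subseteq M$.

**Definition 1.** A *feedback law* is a sequence of arbitrary deterministic maps that compute $(u_i(t))_{i\in S}$ from $(x_j(s),z_j(s))$, $j\in M$, $0\le s\le t$.

### 2.3 Function Spaces

Following [1, 6], let $\mathcal F_L$ consist of the functions $f:\mathbb R\to\mathbb R$ with
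$$\lim_{a\to\infty}\ \sup_{x,y}\frac{|f(x)-f(y)|}{|x-y|+a}\le L .$$
Equivalently, for every $L_1>L$ there is a constant $c$ such that
$$|f(x)-f(y)|\le L_1|x-y|+c\quad\text{for all }x,y.\tag{2}$$
Let $\mathcal G_L\supset\mathcal F_L$ consist of the functions for which, for every $L_1>L$, some $c$ satisfies $|f(x)|\le L_1|x|+c$ for all $x$. We consider three uncertainty models.

- *Identical model.* All $f_i$ equal one function in $\mathcal F_L$. This is the model of [6].
- *$q$-class model.* The set $N_S$ is partitioned into at most $q$ known classes. The nodes of a class share one function in $\mathcal F_L$. Every other node has its own function in $\mathcal G_L$.
- *Heterogeneous model.* Every node has its own function in $\mathcal F_L$.

Every plant of the identical model belongs to the $1$-class model.

### 2.4 Network Stabilizability

**Definition 2.** The network is *stabilizable at level $L>0$* in a model if one feedback law keeps all $x_i,z_i,u_i$ bounded for all functions allowed by the model, all initial states and all bounded disturbances. The law may depend on $A,S,M,L$ and the classes. The *feedback capacity* is the supremum of such $L$.

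## 3 Network Stabilizability Theorems

### 3.1 Identical Nodes on a Given Graph

Write $\rho_U=\rho(A_{UU})$.

**Theorem 1 (Exact Capacity).** *Let $A\ge0$ and $\rho_U>0$. Suppose some positive vector $\pi$ satisfies the balance condition*
$$\sum_{i\in U}\pi_ia_{ij}\le\rho_U\pi_j,\qquad \sum_{i\in S}\pi_ia_{ij}\le\rho_U\pi_j\qquad\text{for all }j\in V.\tag{3}$$
*Then, in the identical model, the network is stabilizable at level $L$ if and only if $L<1/\rho_U$.*

The natural choice of $\pi$ is a left Perron vector of $A_{UU}$, extended to $S$ so that the first inequality is an equality. The second inequality then says that, among the out-neighbors of any node, the anchors carry no more weight than the followers.

Some condition of this kind is needed. If the only anchor and only monitor is an isolated node with a unit self-arc, then [1] forces $L<3/2+\sqrt2$, however small $\rho_U$ is.

**Corollary 1.** *Let $A$ be the adjacency matrix of a simple undirected graph. The capacity in the identical model equals $1/\rho_U$ in each of the following cases.*

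*(a) The graph is complete and $|S|\le n/2-1$.*

*(b) The graph is connected and arc-transitive, $n\ge4$, and $|S|=1$.*

*(c) The graph is the random graph $G(n,p)$, and $S$ is a prescribed set with $|S|\le(1/2-\delta)n$, where $p\in(0,1)$ and $\delta>0$ are fixed. Here the conclusion holds with probability tending to one as $n\to\infty$.*

**Example 1.** The complete graph with $k\le n/2-1$ anchors has capacity $1/(n-k-1)$. The undirected ring on $n\ge4$ nodes, with one anchor and its two neighbors as monitors, has capacity $1/(2\cos(\pi/n))$. For both graphs, the impossibility theorem of [6] gives only the upper bound $4$. $\square$

### 3.2 Generic Graphs

Let $D_K$ be the diagonal matrix with entries $1/K$ on $S$ and $1$ on $U$. Define the *loop gain*
$$\Gamma(L)=\inf\{K>0:\ \rho(LD_K|A|)<1\},$$
with $\inf\emptyset=\infty$. This is the factor by which the arcs entering the anchors must be attenuated for the small-gain condition to hold.

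If $S=V$, then $\Gamma(L)=L\rho(|A|)$. If $\Gamma(L)<1$, then $L\rho(|A|)<1$, and zero input stabilizes all three models. Put
$$\gamma_q=\Big(1+\frac1{2q}\Big)(2q+1)^{1/(2q)}.$$
Thus $\gamma_1=3\sqrt3/2\approx2.598$, $\gamma_2\approx1.869$, and $\gamma_q\to1$.

**Theorem 2 (Generic Fundamental Limit).** *Consider the $q$-class model.*

*(i) Every network with $\Gamma(L)<\gamma_q$ is stabilizable at level $L$.*

*(ii) Consider the directed cycle on $2q$ nodes with unit weights, in which anchors and followers alternate and each follower forms its own class. It has $\Gamma(L)=L^2$. If $\Gamma(L)\ge\gamma_q$, it is not stabilizable at level $L$, even with $M=V$.*

Part (i) allows weights of both signs and any number of unmonitored nodes. It also adds to [6] when $S=V$. For identical nodes it gives the sufficient condition $L\rho(|A|)<3\sqrt3/2$, which is weaker than that of [6] whenever $\rho(|A|)<0.89\|A\|_\infty$.

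### 3.3 Heterogeneous Nodes

The limit $\gamma_q\to1$ suggests that the benefit of learning depends on the nodes sharing their dynamics. This remains true when all nodes are Lipschitz.

**Theorem 3 (Impossibility Theorem with Heterogeneity).** *For every $L>1$ there is a strongly connected network with the following properties.*

- *The matrix $A$ is doubly stochastic, the follower subgraph is acyclic, $M=S\cup N_S$, and $\Gamma(L)=L^3$.*
- *The network is not stabilizable at level $L$ in the heterogeneous model.*

*The second property holds even if the disturbances vanish, all functions are $L$-Lipschitz, and the law is also given the internal states of all nodes.*

These networks have $\|A\|_\infty=1$, so zero input stabilizes them at every level below $1$. With identical nodes, their capacity is at least $\gamma_1^{1/3}\approx1.37$ by Theorem 2.

## 4 Stabilizing Feedback Laws

One controller serves for Theorems 1 and 2. Fix $q$ and put $\beta=1/(2q)$.

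### 4.1 Records and Their Potential

A *record* is a finite set $\mathcal D$ of pairs $(\xi_k,y_k)$ with locations $1=\xi_0<\xi_1<\cdots$, with $y_0=0$, and with $|y_k-y_{k-1}|\le\xi_k-\xi_{k-1}$. Its *potential* is
$$\Phi(\mathcal D)=\prod_{k\ge1}\Big(1-\frac{|y_k-y_{k-1}|}{\xi_k}\Big)^{-\beta}.$$
Each bracket lies in $[\xi_{k-1}/\xi_k,1]$. Hence
$$1\le\Phi(\mathcal D)\le(\max_k\xi_k)^\beta.\tag{4}$$

Let $\xi>1$ be a location not in $\mathcal D$. The values $y$ for which $\mathcal D\cup\{(\xi,y)\}$ is a record form a nonempty compact interval $Y\subseteq[-\xi,\xi]$. For $y\in Y$ define
$$W(y)=\Phi(\mathcal D\cup\{(\xi,y)\})/\Phi(\mathcal D).$$

Call a pair $(\alpha,\kappa)$ of nonnegative numbers *admissible* if $\alpha+\kappa/\gamma_q\le1$, or if $q=1$ and $\alpha=\kappa=1$.

**Lemma 1.** *We have $W\ge1$ on $Y$. For each admissible pair there is a prediction $\hat y\in Y$ such that*
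$$\alpha|y|+\kappa|y-\hat y|\le\xi\,W(y)\qquad\text{for all }y\in Y.\tag{5}$$

In the application, $\alpha|y|$ is the signal a node passes to followers, and $\kappa|y-\hat y|$ is the part that the anchors fail to cancel. By (5), any amplification of the state is matched by growth of the potential.

### 4.2 The Controller

The parameters are a number $L'>L$ and an admissible pair $(\alpha_j,\kappa_j)$ for each node. The controller keeps $2q$ records, one for each class and each sign, all initially $\{(1,0)\}$. It also keeps a threshold $\Delta$, initially $1$.

At time $t$, a node $j\in N_S$ is assigned the record of its class and of the sign of $x_j(t)$, with zero counted as positive. The node is *novel* if $|x_j(t)|$ is farther than $\Delta$ from every location in that record. A novel node has $|x_j(t)|>1$.

**[Estimator]** If $j$ is novel, take $\hat y_j(t)$ from Lemma 1 with $\xi=|x_j(t)|$ and the pair $(\alpha_j,\kappa_j)$. Otherwise take the value stored at a location nearest to $|x_j(t)|$.

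**[Feedback]** For $i\in S$ apply
$$u_i(t)=-L'\sum_{j\in N_S}a_{ij}\hat y_j(t).$$

**[Update]** At time $t+1$, put $y_j=z_j(t+1)/L'$.

- If some novel node has $y_j$ outside its interval $Y$, reset all records to $\{(1,0)\}$ and double $\Delta$.
- Otherwise, if there are novel nodes, choose one with the largest ratio $W(y_j)$ and insert $(|x_j(t)|,y_j)$ into its record.

**Proposition 1.** *Suppose a positive vector $\pi$ and a number $\vartheta\in(0,1)$ satisfy, for all $j\in V$,*
$$L'\sum_{i\in U}\pi_i|a_{ij}|\le\vartheta\alpha_j\pi_j,\qquad L'\sum_{i\in S}\pi_i|a_{ij}|\le\vartheta\kappa_j\pi_j.\tag{6}$$
*Then this controller stabilizes the $q$-class model at level $L$.*

For Theorem 1 we take $\alpha_j=\kappa_j=1$. The controller then needs only $L'$ and the weights of the arcs entering the anchors. With one anchor it uses only that anchor's local flow, in the terminology of [6].

## 5 Proofs of Statements

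### 5.1 Preliminary Lemmas

For $0\le\tau\le1$ and $|\eta|<1$, put $P_\tau(\eta)=(1-|\eta|)(1+\tau\eta)$. Then $0<P_\tau(\eta)\le1=P_\tau(0)$.

**Lemma 2.** *For $0\le\tau\le1$ and $|\eta|,|\eta'|<1$,*
$$\gamma_q|\eta-\eta'|\le P_\tau(\eta)^{-\beta}+P_\tau(\eta')^{-\beta}.$$

*Proof.* If $\eta$ and $\eta'$ have the same sign, replace the one nearer to zero by zero. The left side does not decrease and the right side does not increase. So we may assume $\eta=a$ and $\eta'=-b$ with $a,b\ge0$. Write $s=a+b$, $P=P_\tau(a)$, $P'=P_\tau(-b)$ and $G=\sqrt{PP'}$.

By the AM–GM inequality it suffices to show $sG^\beta\le2/\gamma_q$. Differentiation gives
$$\max_{0\le s\le2}s(1-s/2)^\beta=2/\gamma_q,\tag{7}$$
attained at $s=2/(1+\beta)$.

Suppose $s>1$, so that $a,b>0$. Then
$$(1+\tau a)(1-\tau b)=\frac{(b+\tau ab)(a-\tau ab)}{ab}\le\frac{s^2}{4ab}.$$
Since $(1-a)(1-b)=ab-(s-1)$ and $4ab\le s^2$, we obtain
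$$G^2\le\frac{s^2}4-(s-1)\frac{s^2}{4ab}\le\Big(1-\frac s2\Big)^2,$$
and (7) applies.

Suppose $s\le1$. Then
$$2G\le P+P'=2-s+\tau(a-b)(1-s)\le2-s^2.$$
Because $\beta\le1/2$, the function $s(1-s^2/2)^\beta$ is increasing on $[0,1]$. Hence $sG^\beta\le2^{-\beta}$, which is at most $2/\gamma_q$ by (7) with $s=1$. $\square$

**Lemma 3.** *For $y,y'\in Y$ we have $W(y)\ge1$ and*
$$\gamma_q|y-y'|\le\xi\big(W(y)+W(y')\big).$$

*Proof.* Let $(\xi_-,y_-)$ be the stored pair immediately to the left of $\xi$, and put $\eta=(y-y_-)/\xi\in(-1,1)$. If nothing is stored to the right of $\xi$, then $W(y)=P_0(\eta)^{-\beta}$, and Lemma 2 applies.

Otherwise let $(\xi_+,y_+)$ be the next stored pair. Negating all values if necessary, assume $y_+\ge y_-$. Put $R=\xi_+-(y_+-y_-)\ge\xi_-$. Then
$$W(y)^{-1/\beta}=(1-|\eta|)\,\frac{\xi_+-|y_+-y|}{R}\le(1-|\eta|)\Big(1+\frac{\xi\eta}R\Big).\tag{8}$$

If $\xi\le R$, the right side of (8) is $P_{\xi/R}(\eta)$, and Lemma 2 applies again.

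If $\xi>R$, the constraint $y_+-y\le\xi_+-\xi$ gives $\xi\eta\ge\xi-R>0$. Hence $\zeta=(\xi\eta-\xi+R)/R$ lies in $[0,1)$. The right side of (8) equals
$$\frac{R(1-\zeta)}{\xi}\cdot\frac{\xi+R\zeta}{R}=P_{R/\xi}(\zeta).$$
If $\zeta'$ corresponds to $y'$, then $|y-y'|=R|\zeta-\zeta'|\le\xi|\zeta-\zeta'|$, and Lemma 2 gives the inequality.

In every case $W\ge1$ follows from $P_\tau\le1$. $\square$

*Proof of Lemma 1.* We claim that for $y,y'\in Y$,
$$\alpha(|y|+|y'|)+\kappa|y-y'|\le\xi\big(W(y)+W(y')\big).\tag{9}$$
If $\alpha+\kappa/\gamma_q\le1$, this follows from $|y|,|y'|\le\xi$ and Lemma 3. If $q=1$ and $\alpha=\kappa=1$, the left side equals $2\max\{|y|,|y'|,|y-y'|\}$. The same two facts then give (9), because $\gamma_1>2$.

If $\kappa=0$, any $\hat y\in Y$ satisfies (5). Otherwise, for each $y\in Y$, consider the closed interval with center $y$ and radius $(\xi W(y)-\alpha|y|)/\kappa\ge0$. By (9) these intervals meet pairwise, and each meets $Y$. Pairwise intersecting compact intervals have a common point. Take $\hat y$ to be a point common to $Y$ and all these intervals. $\square$

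### 5.2 Proof of Proposition 1

Fix the functions, the initial state and the disturbances. Choose $L_1\in(L,L')$.

*Step 1: There are finitely many resets.* By (2), the definition of $\mathcal G_L$ and the boundedness of $e$, there is a constant $c$ with
$$|z_j(t+1)|\le L_1|x_j(t)|+c\qquad(j\in V)\tag{10}$$
and
$$|z_j(t+1)-L'y|\le L_1\big||x_j(t)|-\xi\big|+c\qquad(j\in N_S)\tag{11}$$
for every pair $(\xi,y)$ in the record assigned to $j$. For the initial pair $(1,0)$, (11) follows from (10) after enlarging $c$.

Once $\Delta\ge c/(L'-L_1)$, (11) shows that every novel node has $y_j\in Y$. So after some time $t_0$ there are no resets and $\Delta$ is constant.

*Step 2: A one-step estimate.* Let $t\ge t_0$. Put $\Psi(t)=\sum_j\pi_j|x_j(t)|$, and let $\Phi_t$ be the product of the potentials of the $2q$ records used at time $t$. Then $W_t=\Phi_{t+1}/\Phi_t\ge1$ is the largest ratio among the novel nodes, or $1$ if there are none.

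Write $y_j=z_j(t+1)/L'$ for all $j$, and set $\hat y_j(t)=y_j$ for $j\notin N_S$. By (1) and (6),
$$\Psi(t+1)\le\vartheta\sum_j\pi_j\big(\alpha_j|y_j|+\kappa_j|y_j-\hat y_j(t)|\big)+\sum_i\pi_i|w_i(t)|.$$
For a novel node, the bracket is at most $W_t|x_j(t)|$ by Lemma 1. For any other node, it is at most $|x_j(t)|$ plus a constant, by (10), (11) and $\alpha_j\le1$. Thus, for some constant $C$,
$$\frac{\Psi(t+1)}{\Phi_{t+1}}\le\vartheta\,\frac{\Psi(t)}{\Phi_t}+\frac C{\Phi_{t+1}}.\tag{12}$$

*Step 3: Boundedness.* Suppose the nondecreasing sequence $\Phi_t$ tends to infinity. Then (12) gives $\Psi(t)/\Phi_t\to0$, and so $\max_{s\le t}\Psi(s)=o(\Phi_t)$. But (4) and $2q\beta=1$ give
$$\Phi_t\le1+\max_{s\le t}\Psi(s)\big/\min_j\pi_j,$$
a contradiction.

Hence $\Phi_t$ is bounded. By (12), $\Psi(t)/\Phi_t$ is bounded too, so the internal states are bounded. Then (10) and (1) bound $z$ and $u$. $\square$

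### 5.3 Proof of Theorem 1

*Sufficiency.* If $L<1/\rho_U$, choose $L'\in(L,1/\rho_U)$. By (3), Proposition 1 applies with $q=1$, $\alpha_j=\kappa_j=1$ and $\vartheta=L'\rho_U$.

*Necessity.* Let $L\ge1/\rho_U$. Take $f(x)=L|x|$, $e\equiv0$ and $w_i\equiv1$. All external states are nonnegative. Under any inputs,
$$x_U(t+1)\ge LA_{UU}|x_U(t)|+\mathbf 1 .$$
Let $v\ge0$ be a nonzero left Perron vector of $A_{UU}$. Then $v^\top x_U(t+1)\ge v^\top x_U(t)+v^\top\mathbf 1$. The state therefore diverges, even if $f$ is known. $\square$

### 5.4 Proof of Theorem 2

*Sufficiency.* If $\Gamma(L)<\gamma_q$, then $\rho(LD_{\gamma_q}|A|)<1$. Choose $L'>L$ and $\vartheta\in(0,1)$ so that $Q=\vartheta^{-1}L'D_{\gamma_q}|A|$ has $\rho(Q)<1$. The vector $\pi^\top=\mathbf 1^\top\sum_{k\ge0}Q^k$ is positive and satisfies $\pi^\top Q\le\pi^\top$. Define $\alpha_j,\kappa_j$ by equality in (6). Then $\alpha_j+\kappa_j/\gamma_q\le1$, and Proposition 1 applies.

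*Necessity.* We may assume $L^2=\gamma_q$. Label the cycle $s_\ell\to v_\ell\to s_{\ell+1}$, with indices modulo $q$, where the $s_\ell$ are the anchors. Put
$$\mu=2q+1,\qquad\lambda=\mu^{1/(2q)},\qquad\xi_p=(-1)^{\lfloor p/q\rfloor}\lambda^p\quad(p\ge0).$$
Then $\xi_{p+2q}=\mu\xi_p$ and $L^2(1-1/\mu)=\lambda$.

Fix a feedback law. We define the functions along the trajectory so that $x_{v_p}(2p)=\xi_p$ and every other follower state is zero. Start with $x_{v_0}(0)=1$ and all other states zero. For $0\le p<2q$, let $f_{v_p}$ vanish between $0$ and $\xi_p/\mu$.

The only disturbances are $w_{s_\ell}(t)\in[-1,1]$. We choose each so that it does not reduce the modulus of the anchor's new state, and so that this state differs from all earlier states of that anchor. We may therefore assign $f_{s_\ell}$ freely at each visited point. It is zero wherever we do not specify otherwise.

At time $2p$, the value $f_{v_p}(\xi_p/\mu)$ has been fixed, and the inputs do not depend on $f_{v_p}(\xi_p)$. Set
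$$f_{v_p}(\xi_p)=f_{v_p}(\xi_p/\mu)\pm L(1-1/\mu)\lambda^p,$$
and interpolate linearly between these two points. For at least one sign, the state $x=x_{s_{p+1}}(2p+1)$ satisfies
$$|x|\ge L(1-1/\mu)\lambda^p=\lambda^{p+1}/L .$$
Choose that sign and put $f_{s_{p+1}}(x)=\xi_{p+1}$. Then $x_{v_{p+1}}(2p+2)=\xi_{p+1}$, as required.

The follower functions are $L$-Lipschitz, the anchor functions satisfy $|f_{s_\ell}(x)|\le L|x|$, and $|\xi_p|\to\infty$. $\square$

### 5.5 Proof of Theorem 3

A controller may use idle anchors to sample the unknown functions before a large signal reaches them. The Lipschitz condition prevents us from simply erasing these experiments as in Section 5.4. We instead make them cancel in an average of unmeasured outputs. If an experiment is very large, we let it become the diverging signal.

#### 5.5.1 The Network

It suffices to treat $1<L\le2$. Put $\lambda=(1+L)/2$. For an integer $m$, let
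$$\nu=\lceil2\log_\lambda m\rceil,\quad\Lambda=\frac{6m^3+2}{\lambda-1},\quad n_0=\lceil\log_\lambda(m\Lambda)\rceil,\quad T=3n_0+3 .$$
Since $T=O(\log m)$, we can fix $m>\max\{9,T\}$ with
$$(1-T/m)(L-8/m)\ge\lambda+12/m.\tag{13}$$

The network has $\nu$ stages, indexed modulo $\nu$. Each stage has $m$ anchors, $m$ *hidden nodes* and $m$ *relays*. The arcs are as follows.

- Anchor $k$ feeds hidden node $k$ of its stage with weight $1$.
- Every hidden node feeds every relay of its stage with weight $1/m$.
- Relay $k$ feeds anchor $k$ of the next stage with weight $1$.

The anchors and relays are the monitors. The graph is strongly connected, $A$ is doubly stochastic, and the follower subgraph is acyclic. Every third node on a walk is an anchor, so $\Gamma(L)=L^3$.

All disturbances are zero, and every anchor has the function $f(x)=x$. Let $g_{\ell k}$ and $\varphi_{\ell k}$ be the functions of hidden node $k$ and relay $k$ in stage $\ell$. Let $X_\ell(t)\in\mathbb R^m$ be the vector of anchor states in that stage, and put
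$$H_\ell(X)=\frac1m\sum_kg_{\ell k}(X_k),\qquad\bar X(t)=\max_{s\le t}\max_\ell\|X_\ell(s)\|_\infty .$$
At time $t+2$, every relay of stage $\ell$ has state $H_\ell(X_\ell(t))$. Hence
$$X_{\ell+1,k}(t+3)=\varphi_{\ell k}\big(H_\ell(X_\ell(t))\big)+u_{\ell+1,k}(t+2).\tag{14}$$

Fix a feedback law that sees everything except the external states of the hidden nodes.

#### 5.5.2 Construction of the Functions

For a finite union $J$ of bounded intervals, define the *ramp* $\chi_J(x)=\int_0^x\mathbf 1_J(s)\,ds$. It is nondecreasing, vanishes at $0$, and is bounded in modulus by the measure of $J$.

Each $g_{\ell k}$ will be a sum of terms $\sigma\chi_J$, and each $\varphi_{\ell k}$ a sum of terms $L\sigma\chi_J$, with $|\sigma|\le1$. The sets $J$ used for any one function will be disjoint. Let $E_{\ell k}$ denote the union of the sets used so far for $g_{\ell k}$.

The construction proceeds in rounds $p=0,1,\dots$. Round $p$ fixes a time $t_p$, a stage $\ell_p$ and an amplitude $r_p$. It adds sets of measure at most $2mr_p$ to each $E_{\ell_pk}$ and leaves the other $E_{\ell k}$ unchanged. Successive rounds satisfy $t_p<t_{p+1}\le t_p+3$ and one of
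$$r_{p+1}>m^2r_p,\qquad\text{or}\qquad r_{p+1}=\lambda r_p\ \text{ and }\ \ell_{p+1}=\ell_p+1.\tag{15}$$

Define
$$c_p=2m\sum_{p'<p:\ \ell_{p'}=\ell_p}r_{p'}.$$
Just before round $p$, each $E_{\ell_pk}$ has measure at most $c_p$, so $|H_{\ell_p}|\le c_p$ everywhere. By (15) and $\lambda^\nu\ge m^2$, the amplitude grows by a factor of at least $m^2$ between two rounds at the same stage. Therefore
$$c_p\le\frac{2mr_p}{m^2-1}\le\frac{3r_p}m.\tag{16}$$

We maintain the following properties after round $p$:
$$H_{\ell_p}(X_{\ell_p}(t_p))\ge c_p+r_p,\qquad H_{\ell_p}(X_{\ell_p}(s))\le c_p\ \ (s<t_p),\tag{17}$$
$$\bar X(t_p)\le\Lambda r_p.\tag{18}$$
Later rounds will not change any internal state or observation up to time $t_p$.

*Step 1: The initial round.* Take $t_0=\ell_0=0$ and $r_0=1$. Let $X_0(0)=\mathbf 1$, and let all other initial states be zero. Set $g_{0k}=\chi_{[0,1]}$, and let all other hidden and relay functions be zero. Then (17) and (18) hold.

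Now suppose round $p$ is complete. Run the closed loop with the current functions up to time $t_p+3$. There are two cases.

*Step 2: A large experiment.* Suppose that
$$B:=\bar X(t)-\bar X(t-1)>2m^3r_p$$
for some $t\in\{t_p+1,t_p+2,t_p+3\}$, and take the first such $t$. Choose $\ell$, $k$ and $\sigma=\pm1$ with $X_{\ell k}(t)=\sigma\bar X(t)$. Set
$$t_{p+1}=t,\qquad\ell_{p+1}=\ell,\qquad r_{p+1}=B/(2m)>m^2r_p.$$

Let $J$ be the interval between $\sigma\bar X(t-1)$ and $\sigma\bar X(t)$, with $E_{\ell k}$ removed. Add $\sigma\chi_J$ to $g_{\ell k}$. This term vanishes at all earlier anchor states. So the trajectory up to time $t$ is unchanged, and the second part of (17) holds.

By (16) and $m>9$, the new functions satisfy
$$H_\ell(X_\ell(t))\ge\frac{B-c_{p+1}}m-c_{p+1}\ge2r_{p+1}-2c_{p+1}\ge r_{p+1}+c_{p+1}.$$
Finally,
$$\bar X(t)\le\Lambda r_p+3B=\Lambda r_p+6mr_{p+1}\le\Lambda r_{p+1}.$$
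Thus (17) and (18) hold for $p+1$.

*Step 3: No large experiment.* Otherwise write $r=r_p$ and $\ell=\ell_p+1$, and set
$$t_{p+1}=t_p+3,\qquad\ell_{p+1}=\ell,\qquad r_{p+1}=\lambda r.$$
Let $b=X_\ell(t_{p+1})$ in the current run, and define
$$J_k=[b_k-Lr,\,b_k+Lr]\setminus\big(E_{\ell k}\cup[-r/m,\,r/m]\big).$$
Each $J_k$ has measure at most $2Lr\le2mr_{p+1}$. Consider the polytope of vectors $\sigma\in[-1,1]^m$ satisfying
$$\sum_k\sigma_k\chi_{J_k}(v_k)=0\quad\text{for }v=b\text{ and for all }v=X_\ell(s),\ s<t_{p+1}.\tag{19}$$
It contains $0$.

The equation for $v$ is trivial when $\|v\|_\infty\le r/m$. If $p\ge n_0$, then (15) and (18) give $\bar X(t_{p-n_0})\le\Lambda\lambda^{-n_0}r\le r/m$. If $p<n_0$, then $t_{p+1}\le3n_0$. In either case at most $T$ equations are nontrivial.

Choose an extreme point $\sigma$ of the polytope. At most $T$ of its coordinates lie in $(-1,1)$. Otherwise a nonzero solution of (19) supported on those coordinates would let us move $\sigma$ in both directions.

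Now make two changes for every $k$:

- add $L\sigma_k\chi_{[c_p,\,c_p+r]}$ to $\varphi_{\ell_pk}$;
- add $\sigma_k\chi_{J_k}$ to $g_{\ell k}$.

The interval $[c_p,c_p+r]$ is disjoint from those used earlier for $\varphi_{\ell_pk}$, by the definition of $c_p$.

By (17), the first change affects no relay output before time $t_{p+1}$. By (19), the second change does not affect $H_\ell(X_\ell(s))$ for $s<t_{p+1}$. By induction on time, all internal states, observations and inputs before $t_{p+1}$ are unchanged. At time $t_{p+1}$, by (14) and (17), the only change in the internal states is that
$$X_\ell(t_{p+1})=b+Lr\sigma .$$
The second part of (17) therefore holds for $p+1$. So does (18), since
$$\bar X(t_{p+1})\le(\Lambda+6m^3+L)r\le\Lambda\lambda r.$$

It remains to check the first part of (17). Using (19) with $v=b$,
$$H_\ell(b+Lr\sigma)\ge-c_{p+1}+\frac1m\sum_k\sigma_k\big(\chi_{J_k}(b_k+Lr\sigma_k)-\chi_{J_k}(b_k)\big).$$
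Every summand is nonnegative because ramps are nondecreasing. By (16), $c_{p+1}\le6r/m$. Hence each summand with $|\sigma_k|=1$ is at least
$$Lr-c_{p+1}-2r/m\ge(L-8/m)r.$$
There are at least $m-T$ such summands. By (13),
$$H_\ell(b+Lr\sigma)\ge\lambda r+12r/m-c_{p+1}\ge r_{p+1}+c_{p+1}.$$
This completes the induction.

#### 5.5.3 Proof of Divergence

The sets used for each function are disjoint. The functions therefore converge pointwise, to $1$-Lipschitz limits $g_{\ell k}$ and $L$-Lipschitz limits $\varphi_{\ell k}$.

Since $t_p\to\infty$, each internal state, observation and input is eventually independent of the round. Passing to the limit in (1) shows that these eventual values form the closed-loop trajectory of the limit functions.

In every round $|g_{\ell k}(x)|\le|x|$. So (17) gives $\|X_{\ell_p}(t_p)\|_\infty\ge r_p\ge\lambda^p$, and the trajectory is unbounded. $\square$

## 6 Conclusions

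We have studied networks in which the in-neighbors of the anchors are monitored. For identical nodes and balanced nonnegative weights, the capacity is set by the followers alone, and ignorance of the nonlinearity costs nothing. Over all graphs, the critical loop gain is $\gamma_q$ in the $q$-class model and $1$ in the heterogeneous model.

Three questions remain open. The first is the exact generic constant for identical nodes: Theorem 2 and the scalar case [1] place it between $3\sqrt3/2$ and $3/2+\sqrt2$. The second is whether Theorem 3 persists when every external state is measured. The third is the capacity without Assumption 1, when measurements reach the anchors only indirectly.

## Appendix. Proof of Corollary 1

In each case the follower subgraph is connected, as we check below. Let $\pi_U$ be its positive Perron vector, and extend it to the anchors by
$$\rho_U\pi_j=\sum_{i\in U}\pi_ia_{ij}.\tag{20}$$
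Every anchor has a follower as a neighbor, so $\pi>0$. Equation (20) then holds for all $j\in V$, and only the second inequality of (3) remains.

(a) Put $k=|S|$. The followers form a complete graph, so $\rho_U=n-k-1$. We may take $\pi=1$ on $U$, which gives $\pi=(\rho_U+1)/\rho_U$ on $S$. Since $k\le\rho_U-1$,
$$\sum_{i\in S}\pi_ia_{ij}\le\frac{(\rho_U-1)(\rho_U+1)}{\rho_U}\le\rho_U\pi_j .$$

(b) By (a) we may assume that the graph is not complete. Let $s$ be the anchor and $d$ the degree. Every connected graph has a node whose removal leaves it connected. By transitivity, $s$ is such a node.

The automorphisms fixing $s$ preserve $\pi_U$ and act transitively on the neighbors of $s$. We may therefore take $\pi=1$ on these neighbors, which gives $\pi_s=d/\rho_U$. The required inequality is then $d\le\rho_U^2$. Some follower is not adjacent to $s$, so the follower subgraph contains a star with $d$ leaves. Hence $\rho_U\ge\sqrt d$.

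(c) Put $n_U=|U|$. By Hoeffding's inequality and a union bound, the following hold uniformly with probability tending to one:

- every node has $pn_U+o(n)$ neighbors in $U$ and $p|S|+o(n)$ neighbors in $S$;
- any two distinct nodes have $p^2n_U+o(n)$ common neighbors in $U$.

Then the follower subgraph is connected and $\rho_U=pn_U+o(n)$. Normalize so that $\sum_{i\in U}\pi_i=n_U$. By (20), $\pi_j\le n_U/\rho_U=O(1)$. Applying (20) twice gives
$$\rho_U^2\pi_j=\sum_{k\in U}\pi_k\sum_{i\in U}a_{ki}a_{ij}=p^2n_U^2+o(n^2),$$
because the term $k=j$, if present, is $O(n)$. Thus $\pi_j=1+o(1)$ uniformly in $j$. Since $n_U-|S|\ge2\delta n$, for large $n$ we have
$$\sum_{i\in S}\pi_ia_{ij}=p|S|+o(n)\le\rho_U\pi_j .\qquad\square$$
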